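\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hD}{\widehat{D}}

\title{Fix it only where it's broke:\\ Metric repair point by point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse metric repair asks for a small set of changes that turns a corrupted distance matrix into a metric. Existing approximation algorithms control the total number of changes, but not where the changes fall. Even when no point has more than two wrong distances, the sparsest repair can overwrite a third of the distances of a point whose measurements were all correct.

We show that metric repair can be controlled at every point simultaneously. Given a budget for each point, and provided that some repair respects the budgets, we find in deterministic polynomial time a repair that exceeds no budget by more than an absolute constant factor. This holds for general and for increase only repair, with no assumption on the distances. It gives a constant factor approximation for min-max metric repair and for every $\ell_p$ norm of the numbers of changes at the points. It also gives a recovery guarantee for every individual distance under adversarial errors that are sparse in each row. The main step is a pointwise completion theorem for partial metrics, which we prove by comparing the duals of assignment problems.
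\end{abstract}

\section{INTRODUCTION}

Clustering, nearest neighbor search and embedding methods often rely on the triangle inequality, and measured distances often violate it. Brickell et al.~\cite{Brickell} proposed moving the data to the nearest metric in a norm. Gilbert and Jain~\cite{GJ} and, independently, Fan, Raichel and Van Buskirk~\cite{FRV} proposed changing as few distances as possible. Gilbert and Jain had two aims: to leave sound measurements alone, and to get back approximately to the true metric when the corruption is sparse.

The total number of changes is now fairly well understood. Minimizing it is at least as hard as vertex cover~\cite{FRV}. The approximation ratio went from $O(\mathrm{OPT}^{1/3})$~\cite{FRV} to $O(\log n)$~\cite{CFLM}. Recently Fan~\cite{Fan} proved that $\ell_1$ minimization achieves ratio $6.174$, or $3.326$ when distances may only increase. Building on Tan and Teske~\cite{TT}, Fan also proved that a partial matrix with $h$ missing pairs and no broken triangle can be completed to a metric after $O(h)$ changes.

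A small total does not secure either of the original aims for a given point. If each of $n$ points has one wrong distance, the total already allows an approximation algorithm to rewrite entire rows. In Section~\ref{sec:problem} we show that even the exact optimum can ruin a correct row. In experiments, Etgar and Gilbert~\cite{EG} found that repair usually fails to bring downstream results closer to the truth. They ask for a rule that uses only the observed data, always produces a metric, and moves toward the true one.

We therefore give each point $v$ its own budget $B_v$ of changes. Our main result (Theorem~\ref{thm:main}) is that, if some repair meets the budgets, then we can efficiently find a repair that changes at most $198B_v$ distances at every point $v$. For increase only repair the factor is $165$. In particular, a point with budget zero is not touched. We are not aware of an earlier guarantee of this kind for metric repair, even with equal budgets. The results of~\cite{Fan} allow product costs on pairs, but they bound one weighted total at a time. Our theorem implies a constant factor approximation for the total, although for that objective Fan's constants are much better.

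For matrices with entries in $\{0,1\}$, metric repair is correlation clustering, where guarantees at each point are due to Puleo and Milenkovic~\cite{PM} and to Charikar, Gupta and Schwartz~\cite{CGS}. Those algorithms remove one cluster at a time, and a general metric has no clusters to remove. Like~\cite{FRV}, we first deal with broken cycles of at most six edges and then charge further changes to chords of the remaining cycles. Our new step replaces all long cycles by constraints on four edges. We then show that these constraints can be met with a number of changes at each point proportional to the number already made there.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and state the problem. Section~\ref{sec:algos} gives the algorithms and their proofs, and Section~\ref{sec:recovery} applies them to recovery.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $V$ be a set of $n$ points. The input $D'$ is a symmetric nonnegative matrix indexed by $V$, with zero diagonal. Such a matrix is a \emph{metric} if it satisfies all triangle inequalities; distinct points may be at distance zero. A \emph{repair} is a matrix $P$ for which $D'+P$ is a metric. It is \emph{increase only} if $P$ is nonnegative. We write $\deg_P(v)$ for the number of nonzero entries in row $v$ of $P$. For a set $C$ of pairs, $\deg_C(v)$ is the number of its pairs that contain $v$. Statements about running time assume rational input.

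We identify a graph $H$ on $V$ with its edge set and give the edge $uv$ length $D'_{uv}$. A pair of distinct points that is not in $H$ is a \emph{hole}, and $h(v)$ is the number of holes containing $v$. A cycle is \emph{broken} if one of its edges, the \emph{top} edge, is longer than all the others together.

Let $\delta_j(u,w)$ be the least length of a walk in $H$ from $u$ to $w$ with at most $j$ edges. It is infinite if there is no such walk, and $\delta_j(u,u)=0$. Every walk contains a path with the same ends. So if $H$ has no broken cycle with at most $j+2$ edges, then
\begin{equation}\label{eq:short}
\delta_{j+1}(u,w)=D'_{uw}\quad\text{for all }uw\in H.
\end{equation}

For a graph $K$ on $V$, let $D^K_{uw}$ be the smaller of the shortest path distance from $u$ to $w$ in $K$ and the largest entry of $D'$. The matrix $D^K$ is a metric, even if $K$ is disconnected.

\section{Pointwise Metric Repair Problem Statement}\label{sec:problem}

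Given $D'$ and budgets $B_v\ge0$, \emph{pointwise metric repair} asks for a repair $P$ with
\begin{equation}\label{eq:budget}
\deg_P(v)\le B_v\quad\text{for every }v\in V.
\end{equation}
We consider the general and the increase only versions. \emph{Min-max metric repair} asks for the least common budget. The decrease only version needs no new algorithm, because the shortest path repair changes only entries that every decrease only repair must change~\cite{GJ}.

Minimizing the total can miss~\eqref{eq:budget} by a factor linear in $n$. Take a point $z$ and points $c_i,a_i,a_i'$ for $1\le i\le m$. Put $z$ at distance $1$ from each $c_i$ and at distance $3$ from each $a_i$ and $a_i'$, and let all other distances be $2$. This is a metric. Obtain $D'$ by lowering each $c_ia_i$ and $c_ia_i'$ to $1$. Every row has at most two errors, and row $z$ has none. The broken triangles are $zc_ia_i$ and $zc_ia_i'$, and those with different $i$ share no edge. Each such pair of triangles can be fixed with one change, or with total absolute change $1$, only by raising $zc_i$. Raising every $zc_i$ to $2$ does give a metric. Thus every sparsest repair, and every $\ell_1$ minimizer, changes $m=(n-1)/3$ correct entries of row $z$.

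Some loss in the budgets is unavoidable, by a variant of the reduction in~\cite{FRV}. Given a graph $G$, take $t$ copies of each vertex and a point $z$ at distance $1$ from all of them. Put copies of adjacent vertices at distance $3$, and let all other distances be $2$. A vertex cover of size $k$ gives an increase only repair with $tk$ changes at $z$ and at most one at each other point. Now take any repair within a factor $\rho<2$ of these budgets. Two adjacent vertices cannot both have two copies whose distances to $z$ are unchanged, since each of those copies would need two changes. So the vertices with at least $t-1$ changed copies form a vertex cover, of size at most $\rho kt/(t-1)$. A factor below $2$ would therefore approximate vertex cover within a factor below $2$. That is hard under the unique games conjecture~\cite{KR}, and NP-hard by the recent preprint~\cite{VC}.

\section{Algorithms for Pointwise Metric Repair}\label{sec:algos}

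Short broken cycles are easy to remove by rounding a linear program. The removed pairs become holes, and most of our work concerns the graph that remains. Until Section~\ref{sec:completion}, fix $j\in\{2,3,4\}$ and a graph $H$ with no broken cycle of at most $j+2$ edges. The main theorem uses only $j=4$.

\subsection{Conflicts}

A quadruple $(a,b,c,d)\in V^4$ is a \emph{conflict} if $ab,cd\in H$, the number $\delta_j(b,c)$ is finite, and
\begin{equation}\label{eq:conflict}
D'_{ab}+\delta_j(b,c)+D'_{cd}<\delta_2(a,d).
\end{equation}
Its \emph{end edges} are $ab$ and $cd$, and its \emph{diagonals} are $ac$ and $bd$. The reversal $(d,c,b,a)$ is also a conflict.

\begin{lemma}\label{lem:diag}
Both diagonals of a conflict are holes.
\end{lemma}
\begin{proof}
If $a=c$ or $ac\in H$, then $D'_{ac}\le D'_{ab}+\delta_j(b,c)$, using~\eqref{eq:short} in the second case. Hence
\[
\delta_2(a,d)\le D'_{ac}+D'_{cd}\le D'_{ab}+\delta_j(b,c)+D'_{cd},
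\]
contrary to~\eqref{eq:conflict}. Reversal gives the claim for $bd$.
\end{proof}

\subsection{Charging Edges to Holes}

We would like to remove an end edge from every conflict and pay for it with a diagonal. The difficulty is that one diagonal can lie in many conflicts. The next lemma resolves this using only the form of~\eqref{eq:conflict}.

Call $Q\subseteq V^4$ \emph{additive} if there are real matrices $p,q,r,s$, not necessarily symmetric or nonnegative, such that
\[
(a,b,c,d)\in Q\iff p_{ab}+q_{bc}+r_{cd}<s_{ad}.
\]
Two operations preserve additivity. First, we may impose any condition on one of the pairs $(a,b)$, $(b,c)$, $(c,d)$, $(a,d)$, by making the excluded entries of $p,q,r$ very large or those of $s$ very negative. Second, we may pass to the \emph{mirror image} $\{(a,b,c,d):(b,a,d,c)\in Q\}$, which is defined by $p_{ba}-s_{bc}+r_{dc}<-q_{ad}$. The set of conflicts is additive: replace the infinite values of $\delta_2$ by a number larger than every finite left side of~\eqref{eq:conflict}, and use the first operation for the remaining conditions.

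\begin{lemma}\label{lem:assign}
For every additive $Q$ there are sets $A_b,E_c\subseteq V$, for $b,c\in V$, with the following properties.
\begin{enumerate}
\item Every $(a,b,c,d)\in Q$ has $a\in A_b$ or $d\in E_c$.
\item For each $b$ there is an injection $\sigma_b:A_b\to V$ such that each $a\in A_b$ has $(a,b,c,\sigma_b(a))\in Q$ for some $c$.
\item For each $c$ there is an injection $\tau_c:E_c\to V$ such that each $d\in E_c$ has $(\tau_c(d),b,c,d)\in Q$ for some $b$.
\end{enumerate}
\end{lemma}

The proof solves two linear programs at each point, each the dual of an assignment problem, and shows that the solutions at different points fit together. The exchange of maxima and minima is modeled on Kemperman's transform~\cite{Kem}. It is also the lattice operation of the assignment game~\cite{SS}.

\begin{proof}
Call a pair of functions $f,g:V\to\R$ \emph{dominating} if $f(a)+g(d)\ge s_{ad}$ for all $a,d$. Its cost is $\sum_a f(a)+\sum_d g(d)$. The \emph{left program at $b$} minimizes the cost over dominating pairs that satisfy, for all $a,d$,
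\[
f(a)\ge p_{ab},\qquad g(d)\ge\min_c\,(q_{bc}+r_{cd}).
\]
The \emph{right program at $c$} does the same with the bounds
\[
f(a)\ge\min_b\,(p_{ab}+q_{bc}),\qquad g(d)\ge r_{cd}.
\]
Each program is feasible and bounds all its variables below, so its optimal set is nonempty and compact. Let $(f_b,g_b)$ be any optimum of the left program at $b$. Let $(f^c,g^c)$ be an optimum of the right program at $c$ for which $\sum_a f^c(a)$ is least. Set
\[
A_b=\{a:f_b(a)>p_{ab}\},\quad E_c=\{d:g^c(d)>r_{cd}\}.
\]

Fix $b,c$, put $t=q_{bc}$, and form the pairs
\begin{align*}
L&=\bigl(\max(f_b,f^c-t),\ \min(g_b,g^c+t)\bigr),\\
R&=\bigl(\min(f^c,f_b+t),\ \max(g^c,g_b-t)\bigr),
\end{align*}
with pointwise maxima and minima. Adding a constant to $f$ and subtracting it from $g$ preserves domination. So does combining two dominating pairs by a minimum in one component and a maximum in the other. Hence $L$ and $R$ are dominating. Since $g^c(d)+t\ge q_{bc}+r_{cd}$, the pair $L$ is feasible for the left program at $b$. Since $f_b(a)+t\ge p_{ab}+q_{bc}$, the pair $R$ is feasible for the right program at $c$.

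Now $L+R=(f_b+f^c,\,g_b+g^c)$, so the two costs add up to the sum of the two optimal values. Both pairs are therefore optimal. The first component of $R$ is at most $f^c$, so by the choice of $f^c$ it equals $f^c$. That is, $f^c\le f_b+t$. For all $a,d$ we obtain
\[
s_{ad}\le f^c(a)+g^c(d)\le f_b(a)+q_{bc}+g^c(d).
\]
If $a\notin A_b$ and $d\notin E_c$, the right side is $p_{ab}+q_{bc}+r_{cd}$, so $(a,b,c,d)\notin Q$. This proves the first property.

For the second, join $a\in A_b$ to $d\in V$ in a bipartite graph when $f_b(a)+g_b(d)=s_{ad}$. Let $X\subseteq A_b$ have neighborhood $N(X)$. For small $\varepsilon>0$, lowering $f_b$ by $\varepsilon$ on $X$ and raising $g_b$ by $\varepsilon$ on $N(X)$ preserves feasibility. Optimality gives $|N(X)|\ge|X|$, so Hall's theorem provides a matching $\sigma_b$ of $A_b$ into $V$. If $d=\sigma_b(a)$, then
\[
s_{ad}=f_b(a)+g_b(d)>p_{ab}+\min_c\,(q_{bc}+r_{cd}),
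\]
so $(a,b,c,d)\in Q$ for some $c$. The third property follows in the same way from the right program, by lowering $g^c$ on a subset of $E_c$ and raising $f^c$ on its neighborhood.
\end{proof}

Applied to conflicts, Lemma~\ref{lem:assign} pays for the edge $ab$ with a hole at $b$. It gives no control at $a$, which may belong to many sets $A_b$. To account for both ends we give each point a weight $\mu_v\ge0$. A quadruple $(a,b,c,d)$ \emph{alternates} for $\mu$ if
\begin{equation}\label{eq:sign}
\mu_a-\mu_b,\quad \mu_c-\mu_b,\quad \mu_c-\mu_d,\quad \mu_a-\mu_d
\end{equation}
are all positive or all negative. We call this common sign the \emph{sign} of the quadruple. Equivalently, both points of one diagonal are strictly heavier than both points of the other. Only alternating conflicts are expensive.

\begin{lemma}\label{lem:weighted}
For every $\mu\ge0$ there is a set $C_\mu\subseteq H$ that contains an end edge of every non-alternating conflict and satisfies
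\[
\sum_v\mu_v\deg_{C_\mu}(v)\le 8\sum_v\mu_v h(v).
\]
\end{lemma}
\begin{proof}
Write $Z=\sum_v\mu_vh(v)$. Take the set of conflicts and its mirror image, and in each keep only the quadruples $(a,b,c,d)$ with
\begin{equation}\label{eq:order}
\mu_a\le\mu_d\le\mu_c.
\end{equation}
Call the results $Q_1$ and $Q_2$. They are additive, since~\eqref{eq:order} consists of conditions on $(a,d)$ and $(c,d)$. In every member of either set, $ab$ and $cd$ are edges of $H$, and $ac$ and $bd$ are holes by Lemma~\ref{lem:diag}.

Apply Lemma~\ref{lem:assign} to $Q_i$, and select the edges $ab$ with $a\in A_b$ and the edges $cd$ with $d\in E_c$. For $a\in A_b$, the pair $b\,\sigma_b(a)$ is a hole and $\mu_a\le\mu_{\sigma_b(a)}$. As $\sigma_b$ is injective,
\[
\sum_b\sum_{a\in A_b}(\mu_a+\mu_b)\le\sum_b\ \sum_{d:\,bd\text{ a hole}}(\mu_d+\mu_b)=2Z.
\]
The injection $\tau_c$ shows that $|E_c|\le h(c)$ and that $\mu_d\le\mu_c$ for all $d\in E_c$. Hence
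\[
\sum_c\sum_{d\in E_c}(\mu_c+\mu_d)\le 2Z.
\]
Let $C_\mu$ consist of the edges selected for $Q_1$ or for $Q_2$. Its weighted degree sum is at most $8Z$.

Now take a non-alternating conflict and its rearrangements
\[
(a,b,c,d),\ (d,c,b,a),\ (b,a,d,c),\ (c,d,a,b).
\]
This list is closed under reversal. Each member is a conflict or the mirror image of one, and all have the same end edges and diagonals. It suffices to show that one member satisfies~\eqref{eq:order}. Some member has a heaviest of the four points in third position; rename it $(a,b,c,d)$. If $\mu_a\le\mu_d$, it satisfies~\eqref{eq:order}. Otherwise $\mu_d<\mu_a\le\mu_c$. Then $\mu_b<\mu_a$ would make it alternate, so $\mu_d<\mu_a\le\mu_b$, and its reversal satisfies~\eqref{eq:order}.
\end{proof}

\subsection{From Weights to Budgets}

Call a set of at most four edges of $H$ \emph{robust} if, for every $\mu\ge0$, it contains both end edges of some non-alternating conflict. The conflict may depend on $\mu$.

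\begin{lemma}\label{lem:hit}
Let $\mathcal F$ be a family of robust sets. Then the following system, in variables $y_e\ge0$ for $e\in H$, is feasible:
\begin{equation}\label{eq:hit}
\begin{aligned}
\textstyle\sum_{e\in F}y_e&\ge1 &&\text{for }F\in\mathcal F,\\
\textstyle\sum_{e\ni v}y_e&\le 8h(v) &&\text{for }v\in V.
\end{aligned}
\end{equation}
For any solution, $C=\{e:y_e\ge1/4\}$ meets every member of $\mathcal F$ and has $\deg_C(v)\le32h(v)$ for all $v$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of $t\in\R^V$ for which the system is feasible with $t_v$ in place of $8h(v)$. It is a nonempty polyhedron, closed under increasing coordinates. If $8h\notin Y$, there is a vector $\mu$ with $\mu\cdot t>8\,\mu\cdot h$ for all $t\in Y$, and upward closure forces $\mu\ge0$. But the set $C_\mu$ of Lemma~\ref{lem:weighted} meets every robust set, so its degree vector lies in $Y$. This contradicts the bound in that lemma. The claims about $C$ follow from $|F|\le4$ and~\eqref{eq:hit}.
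\end{proof}

Robust sets arise from overlapping conflicts. A \emph{frame} is a tuple $(u_0,u_1,u_2,w_0,w_1,w_2)$ of points for which
\[
\begin{gathered}
(u_0,u_1,w_1,w_2),\quad(u_0,u_1,w_0,w_1),\\ (u_1,u_2,w_0,w_1)
\end{gathered}
\]
are all conflicts. Its edges are $u_0u_1$, $u_1u_2$, $w_0w_1$ and $w_1w_2$.

\begin{lemma}\label{lem:frame}
The edge set of a frame is robust.
\end{lemma}
\begin{proof}
Suppose that all three conflicts alternate for some $\mu$. The first two begin with $u_0,u_1$, and the last two end with $w_0,w_1$, so all three have the same sign. By~\eqref{eq:sign}, the first has the sign of $\mu_{w_1}-\mu_{u_1}$ and the third has the sign of $\mu_{u_1}-\mu_{w_1}$. This is a contradiction.
\end{proof}

\subsection{Pointwise Completion}\label{sec:completion}

Algorithm~\ref{alg:complete} removes an edge from every frame. The assignment problems and the weights appear only in its analysis. There are at most $n^6$ frames, so it runs in polynomial time.

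\begin{algorithm}
\caption{Pointwise Completion}\label{alg:complete}
\KwIn{Graph $H$ with lengths $D'$ and no broken cycle of at most six edges}
\KwResult{Edge set $C\subseteq H$}
Compute $\delta_2$ and $\delta_4$\\
Let $\mathcal F$ be the edge sets of all frames, with $j=4$\\
Find a solution $y$ of~\eqref{eq:hit}\\
$C=\{e:y_e\ge1/4\}$
\end{algorithm}

\begin{theorem}\label{thm:complete}
Algorithm~\ref{alg:complete} returns a set $C$ with $\deg_C(v)\le32h(v)$ for every $v$. Every walk from $u$ to $w$ in $K=H\setminus C$ has length at least $\delta_4(u,w)$, where $\delta_4$ is computed in $H$. In particular, the metric $D^K$ agrees with $D'$ on $K$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:hit} and~\ref{lem:frame}, the set $C$ exists, obeys the degree bound, and contains an edge of every frame.

Suppose that some walk $v_0,\dots,v_k$ in $K$ is shorter than $\delta_4(v_0,v_k)$, and choose one with $k$ least. Then $k\ge5$. Write $\ell(i,m)$ for the length of its part from $v_i$ to $v_m$. Let $i\in\{0,1\}$ and $m\in\{k-1,k\}$. At most two edges of the walk lie outside this part, so
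\[
\ell(0,k)<\delta_4(v_0,v_k)\le\ell(0,i)+\delta_2(v_i,v_m)+\ell(m,k).
\]
Therefore
\begin{equation}\label{eq:window}
\ell(i,m)<\delta_2(v_i,v_m).
\end{equation}
By minimality of $k$, we have $\delta_4(v_{i+1},v_{m-1})\le\ell(i+1,m-1)$. With~\eqref{eq:window}, this shows that $(v_i,v_{i+1},v_{m-1},v_m)$ is a conflict. Hence $(v_0,v_1,v_2,v_{k-2},v_{k-1},v_k)$ is a frame with no edge in $C$, a contradiction.

For $uw\in K$, equation~\eqref{eq:short} gives $\delta_4(u,w)=D'_{uw}$. So the edge $uw$ is a shortest path in $K$, and $D^K_{uw}=D'_{uw}$.
\end{proof}

For the total number of changes, it is enough to exclude broken triangles~\cite{Fan}. For a bound at each point, the exact cycle length needed is four.

\begin{corollary}\label{cor:four}
If $H$ has no broken cycle with three or four edges, then some metric agrees with $D'$ on all but at most $33^3h(v)$ edges of $H$ at each point $v$. No constant suffices if only broken triangles are excluded.
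\end{corollary}
\begin{proof}
First take $j=2$. Consider a broken five-cycle with top edge $v_0v_4$ and remaining path $v_0,\dots,v_4$. By~\eqref{eq:short}, this path is shorter than $\delta_3(v_0,v_4)$. As above, this gives~\eqref{eq:window} for each part that omits at most one edge. So
\[
(v_0,v_1,v_2,v_3),\quad(v_0,v_1,v_3,v_4),\quad(v_1,v_2,v_3,v_4)
\]
are conflicts. If all three alternated, they would have the same sign. That sign would be both the sign of $\mu_{v_2}-\mu_{v_1}$ and that of $\mu_{v_1}-\mu_{v_2}$. Thus the four edges of the path form a robust set, and Lemma~\ref{lem:hit} removes all broken five-cycles.

Next take $j=3$ in the remaining graph. The path $v_0,\dots,v_5$ of a broken six-cycle is shorter than $\delta_4(v_0,v_5)$, so~\eqref{eq:window} holds for $i\in\{0,1\}$ and $m\in\{4,5\}$. The part from $v_{i+1}$ to $v_{m-1}$ has at most three edges, so $(v_0,\dots,v_5)$ is a frame. Lemmas~\ref{lem:hit} and~\ref{lem:frame} remove all broken six-cycles. Finally apply Theorem~\ref{thm:complete}. Each of the three steps multiplies the number of holes at a point by at most $33$.

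For the last claim, take points $a,c,b_1,\dots,b_m,d_1,\dots,d_m$. Give $ab_i$, $b_ic$ and $cd_i$ length $1$, and $ad_i$ length $4$. Give length $2$ to pairs of $b$'s and to pairs of $d$'s. All other pairs are holes. No triangle is broken, and $h(a)=h(c)=1$. Yet the $m$ cycles $a\,b_i\,c\,d_i$ are broken and edge-disjoint, and all their edges meet $a$ or $c$. One of these two points needs at least $m/2$ changes.
\end{proof}

\subsection{General and Increase Only Repair}

For a broken cycle $\gamma$ in the complete graph on $V$, let $J(\gamma)$ be its edge set in the general case, and its edge set without the top edge in the increase only case. Every repair of the allowed type changes an edge of $J(\gamma)$. We use the following system, in variables $x_e\ge0$ for all pairs $e$, where $\gamma$ ranges over the broken cycles with at most six edges:
\begin{equation}\label{eq:lp}
\begin{aligned}
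\textstyle\sum_{e\in J(\gamma)}x_e&\ge1 &&\text{for every }\gamma,\\
\textstyle\sum_{e\ni v}x_e&\le B_v &&\text{for }v\in V.
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Pointwise Metric Repair}\label{alg:repair}
\KwIn{Matrix $D'$ and budgets $B_v$}
\KwResult{Repair $P$, or ``infeasible''}
Let $\lambda=6$ (general) or $\lambda=5$ (increase only)\\
Find a solution $x$ of~\eqref{eq:lp}, or report ``infeasible''\\
$H=\{e:x_e<1/\lambda\}$\\
Run Algorithm~\ref{alg:complete} on $H$ to obtain $C$\\
$P=D^{H\setminus C}-D'$
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:repair} runs in deterministic polynomial time. If some repair satisfies~\eqref{eq:budget}, or more generally if~\eqref{eq:lp} is feasible, it returns a repair with
\[
\deg_P(v)\le198\,B_v\quad\text{for every }v\in V.
\]
The same holds for increase only repairs, with $165$ in place of $198$.
\end{theorem}
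\begin{proof}
The system~\eqref{eq:lp} has $O(n^6)$ constraints. If a repair satisfies~\eqref{eq:budget}, the indicator vector of its support is a solution.

Since $|J(\gamma)|\le\lambda$, no $J(\gamma)$ is contained in $H$. In particular, $H$ has no broken cycle with at most six edges. Also $h(v)\le\lambda B_v$. Put $K=H\setminus C$. By Theorem~\ref{thm:complete}, the metric $D^K$ differs from $D'$ only on holes and on $C$. Hence
\[
\deg_P(v)\le h(v)+32h(v)\le33\lambda B_v.
\]

In the increase only case we must also check that $P\ge0$. Let $u\ne w$ be any points. A path in $H$ from $u$ to $w$ with at most four edges and length less than $D'_{uw}$ would be a set $J(\gamma)$ inside $H$. Thus $\delta_4(u,w)\ge D'_{uw}$, and Theorem~\ref{thm:complete} gives $D^K_{uw}\ge D'_{uw}$.
\end{proof}

We can also let the algorithm choose the budgets. A norm $N$ is \emph{monotone} if $N(s)\le N(t)$ whenever $0\le s\le t$.

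\begin{corollary}\label{cor:norm}
Min-max metric repair has a polynomial time $198$-approximation. More generally, let $N$ be a monotone norm that can be minimized over a polyhedron to within a factor $1+\varepsilon$ in polynomial time, such as an $\ell_p$ norm. Then minimizing $N(\deg_P)$ has a polynomial time $198(1+\varepsilon)$-approximation. For increase only repair, $198$ may be replaced by $165$.
\end{corollary}
\begin{proof}
Treat the $B_v$ as variables in~\eqref{eq:lp} and minimize $N(B)$. For the maximum norm this is a linear program. The minimum is at most $N(\deg_{P^*})$ for every repair $P^*$ of the allowed type. Apply Theorem~\ref{thm:main} to the budgets found, and use the monotonicity and homogeneity of $N$.
\end{proof}

\section{Recovery analysis}\label{sec:recovery}

Suppose now that $D'$ comes from a true metric $D$, and that an adversary has replaced at most $k$ entries in each row by arbitrary nonnegative values, keeping the matrix symmetric. This error model is familiar from the decomposition of matrices into low rank and sparse parts~\cite{CSPW}. Here we assume nothing about $D$ beyond the triangle inequality. Let $r_u(m)$ be the distance in $D$ from $u$ to its $m$-th nearest other point.

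\begin{theorem}\label{thm:recover}
From $D'$ alone, without knowing $k$, we can compute in polynomial time a metric $\hD$ that differs from $D$ in at most $199k$ entries of each row. If $k\ge1$ and $n>398k$, then for all $u,v$,
\[
|\hD_{uv}-D_{uv}|\le2\min\{r_u(398k),\,r_v(398k)\}.
\]
\end{theorem}
\begin{proof}
Let $\hD$ be the metric given by the min-max algorithm of Corollary~\ref{cor:norm}. The optimum is at most $k$, so $\hD$ differs from $D'$ in at most $198k$ entries of each row. This proves the first claim.

Suppose that $\hD_{uv}\ne D_{uv}$. Then at most $2(199k-1)$ points $w\notin\{u,v\}$ have a disagreement at $uw$ or at $vw$. So among the $398k$ other points nearest to $u$, some $w\ne v$ has neither. The triangle inequality in both metrics gives
\begin{align*}
|\hD_{uv}-D_{uv}|&\le|\hD_{uv}-\hD_{wv}|+|D_{wv}-D_{uv}|\\
&\le\hD_{uw}+D_{uw}\le2r_u(398k).
\end{align*}
The same argument applies at $v$.
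\end{proof}

The bound does not depend on the sizes of the errors. For example, suppose that the data are spread out in $d$ dimensions, in the sense that $r_u(398k)=O((k/n)^{1/d})$ for all $u$. Then a small fraction $\varepsilon=k/n$ of adversarial errors in every row leaves an error of $O(\varepsilon^{1/d})$ in every distance. For complete matrices with errors of this kind, this gives a guarantee of the type sought in~\cite{EG}.

The first claim is optimal for each metric and each pair, up to the constant multiplying $k$. Let $\omega_{uv}(m)$ be the supremum of $|M_{uv}-D_{uv}|$ over metrics $M$ that differ from $D$ in at most $m$ entries of each row. Our error at $uv$ is at most $\omega_{uv}(199k)$. On the other hand, the observation $D$ is consistent both with $D$ and with every such $M$ for $m=k$. So on this observation every estimator has worst case error at least $\omega_{uv}(k)/2$.

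\section{Conclusions}

Errors that are sparse at every point can be repaired efficiently by changes that are sparse at every point. The reason is structural: once the short broken cycles are gone, each point can pay for all further changes to its row with its own holes. Gilbert and Jain~\cite{GJ} expected a link between increase only repair and the dual of a network flow problem, and Lemma~\ref{lem:assign} provides one such link.

We have not optimized the constants, and the best factor achievable for the budgets remains open between $2$ and $198$. Our linear programs have $O(n^6)$ constraints, and we make no claim that they are practical. A combinatorial algorithm with a pointwise guarantee and a running time close to cubic would be of considerable interest.

\begin{thebibliography}{99}

\bibitem{Brickell}
J.~Brickell, I.~S. Dhillon, S.~Sra, and J.~A. Tropp, ``The metric nearness problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, pp. 375--396, 2008.

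\bibitem{GJ}
A.~C. Gilbert and L.~Jain, ``If it ain't broke, don't fix it: Sparse metric repair,'' arXiv:1710.10655, 2017.

\bibitem{FRV}
C.~Fan, B.~Raichel, and G.~Van Buskirk, ``Metric violation distance: Hardness and approximation,'' in \emph{Proc. SODA}, 2018.

\bibitem{CFLM}
V.~Cohen-Addad, C.~Fan, E.~Lee, and A.~de~Mesmay, ``Fitting metrics and ultrametrics with minimum disagreements,'' in \emph{Proc. FOCS}, 2022.

\bibitem{Fan}
C.~Fan, ``Metric repair and testing via metric nearness,'' arXiv:2612.20704, 2026.

\bibitem{TT}
Z.~Tan and T.~Teske, ``Metric testing: A characterization of one-sided testability,'' arXiv:2611.01346, 2026.

\bibitem{EG}
A.~Etgar and A.~Gilbert, ``Metric repair is two problems: Which edges, and what weights,'' arXiv:2608.07715, 2026.

\bibitem{PM}
G.~J. Puleo and O.~Milenkovic, ``Correlation clustering and biclustering with locally bounded errors,'' in \emph{Proc. ICML}, 2016.

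\bibitem{CGS}
M.~Charikar, N.~Gupta, and R.~Schwartz, ``Local guarantees in graph cuts and clustering,'' in \emph{Proc. IPCO}, 2017.

\bibitem{KR}
S.~Khot and O.~Regev, ``Vertex cover might be hard to approximate to within $2-\varepsilon$,'' \emph{J. Comput. Syst. Sci.}, vol.~74, pp. 335--349, 2008.

\bibitem{VC}
OpenAI, ``The factor-two hardness threshold for vertex cover,'' preprint, \url{github.com/openai/math}, 2026.

\bibitem{Kem}
J.~H.~B. Kemperman, ``On complexes in a semigroup,'' \emph{Indag. Math.}, vol.~18, pp. 247--254, 1956.

\bibitem{SS}
L.~S. Shapley and M.~Shubik, ``The assignment game I: The core,'' \emph{Int. J. Game Theory}, vol.~1, pp. 111--130, 1971.

\bibitem{CSPW}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM J. Optim.}, vol.~21, pp. 572--596, 2011.

\end{thebibliography}

\end{document}
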